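\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\X}{{\cal X}}
\newcommand{\D}{{\cal D}}
\newcommand{\F}{{\cal F}}
\newcommand{\C}{{\cal C}}
\renewcommand{\H}{{\cal H}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}[1]{{\mathbf 1}[#1]}
\newcommand{\br}[1]{\left({#1}\right)}

\title{Tight Generalization Guarantees for Similarity Learning\\ without a Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\Theta(\epsilon^{-4})$ training points are necessary and sufficient, in the worst case, to learn a similarity function that is $\epsilon$-optimal for a tuple-wise objective among \emph{all} labellings of pairs. The same number of points is needed for the empirical optimum to be within $\epsilon$ of the true one. The upper bound is polynomial in the tuple size and extends, with larger exponents, to labels on $k$-tuples. As a consequence, distance estimation and nondeterministic testing of graph and hypergraph properties reduce to ordinary testing with only a polynomial loss.
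\end{abstract}

\section{Introduction}
Recently Bender and Krauthgamer \cite{bk} and Bei and Wu \cite{bw} determined how many points must be sampled to estimate the best value of a clustering-type objective. In this setting each point receives one of $q$ labels, and the objective is the average of a bounded payoff over $r$-tuples of labelled points. No hypothesis class restricts the labels. Nevertheless the optimum over $O(\epsilon^{-2})$ random points is within $\epsilon$ of the true optimum, for Max-Cut \cite{bk} and for all fixed $r$ and $q$ \cite{bw}. This completes a line of work that includes \cite{ggr,avkk,ms}. A bound that is polynomial in $r$ was given in \cite{arity}.

In similarity learning, metric learning and ranking, the labels sit on \emph{pairs} of points. For instance, one may seek a similarity function that respects triplet comparisons, or one that agrees with observed affinities and is rarely intransitive. The usual guarantees for such problems \cite{clv,cgy,cm} require a class of bounded capacity. We ask what happens without one, when $n$ training points carry $\binom n2$ free labels.

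In property testing this question is known as \emph{nondeterministic} testing. Lov\'asz and Vesztergombi \cite{lv} proved that a sample size independent of the domain suffices. Gishboliner and Shapira \cite{gs} gave a tower-type bound, and the best bound we know of, due to Karpinski and Mark\'o \cite{km}, is triply exponential in $r$. A special case is to estimate the distance of a graph to a testable class, that is, the least error that an agnostic learner for the class could achieve. Fischer and Newman \cite{fn} showed this to be possible, with a tower-type loss over the cost of testing. Gishboliner, Kushnir and Shapira \cite{gks} reduced the loss to doubly exponential, and to exponential for hereditary classes. They left open the problem of achieving a polynomial loss.

We show that $O(r^{10}/\epsilon^4)$ points suffice to estimate the optimum for any fixed number of labels (Theorem~\ref{thm:main}), and that $\poly(r)/\epsilon^4$ points suffice to learn an $\epsilon$-optimal labelling (Theorem~\ref{thm:learn}). The exponent $4$ cannot be improved, either for the empirical optimum or for any learning algorithm, even with triplets and binary labels (Theorem~\ref{thm:lower}). Both testing problems thereby receive polynomial bounds (Theorem~\ref{thm:testing}).

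Our proof is an induction on the number of points that share a label, so we work in the following generality. A \emph{problem} of order $k\geq 0$ and arity $r>k$ with $q\geq2$ labels consists of a domain $\X$, a distribution $\D$ over $\X$, and a payoff
\[
W(x_1,\ldots,x_r;s)\in[0,1],\qquad x_i\in\X,\quad s\in[q]^{\binom{[r]}{k}}.
\]
Thus $s$ assigns a label to each $k$-subset of the $r$ points. We assume that $W$ is invariant under permuting the points together with the labels, which can be arranged by averaging. To avoid questions of measurability we take $\X$ to be finite. No bound depends on its size. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant.

\section{Learning a \emph{Good} Labelling}
A \emph{labelling} consists of a finite set $U$ of \emph{marks} and a symmetric function $f:(\X\times U)^k\to[q]$. A mark is a private random seed of a point, and allows two copies of the same point to be treated differently. For $k=0$ a labelling is just a label. Let $\omega_i=(x_i,u_i)$ be independent, with $x_i\sim\D$ and $u_i$ uniform on $U$, and write $\omega_e=(\omega_i)_{i\in e}$. The value of $f$ and the true optimum are
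\[
V(f):=\E\, W\br{x_1,\ldots,x_r;(f(\omega_e))_{e\in\binom{[r]}k}},\qquad V^\ast:=\sup_{U,f}V(f).
\]
Given $n\geq r$ independent training points $S=(x_1,\ldots,x_n)$ from $\D$, the empirical problem is
\[
\hat V_n:=\max_{s\in[q]^{\binom{[n]}{k}}}\hat V(s),\qquad \hat V(s):=\binom nr^{-1}\sum_{I\in\binom{[n]}r}W(x_I;s|_I).
\]
Restricting a labelling to a randomly marked sample shows that $\E\hat V_n\geq V^\ast$. The quantity of interest is the overfitting $\E\hat V_n-V^\ast$. Let $\Delta_k(n)$ be its supremum over all problems of order $k$ with $q$ labels and arity at most $r$. Our bounds increase with the arity, so we write the proofs for arity exactly $r$.

Replacing one training point changes each $\hat V(s)$, and hence $\hat V_n$, by at most $r/n$. By McDiarmid's inequality all of these variables are sub-Gaussian with variance proxy $r^2/(4n)$. In particular,
\begin{equation}\label{eq:var}
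\operatorname{Var}(\hat V_n)\leq\frac{r^2}{4n}.
\end{equation}
For $k=0$ the maximal inequality for $q$ sub-Gaussian variables gives
\begin{equation}\label{eq:zero}
\E\max_{c\in[q]}\br{\hat V(c)-V(c)}\leq r\sqrt{\frac{\log q}{2n}}.
\end{equation}
The right hand side bounds both $\Delta_0(n)$ and the expected suboptimality of the empirically best label. For $k\geq1$ uniform convergence of this kind fails, since the labels on the sample say nothing about the labels elsewhere.

\section{Generalization Guarantees for the Empirical Optimum}
Fix a problem of order $k\geq1$. The argument has two steps.
\begin{enumerate}
\item We turn the best labelling of the sample into a labelling of the domain by gradually replacing training points with fresh ones. The loss is controlled by the difference between what a training point and a fresh point can earn when inserted into the current labelling.
\item We show that these earnings converge uniformly. Inserting a point is a problem of order $k-1$, so by induction its optimum can be approximated from a small subsample. A small subsample has few labellings, which bounds the capacity.
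\end{enumerate}
For $h:\X\to\R$ we write $\D h=\E_{x\sim\D}h(x)$ and $\D_nh=\frac1n\sum_ih(x_i)$.

\subsection{Step 1}
Fix the sample $S$. A \emph{background} for $S$ is a finite probability space $(\Omega,\mu)$ together with
\begin{itemize}
\item a map $\xi:\Omega\to\X\times[n]$ whose law is the product of $\D$ and the uniform distribution,
\item a position $\pos(\omega)\in\{x',x_i\}$ for each $\omega$, where $\xi(\omega)=(x',i)$, and
\item a symmetric function $f:\Omega^k\to[q]$.
\end{itemize}
For $x\in\X$, the \emph{insertion problem} has domain $\Omega$, distribution $\mu$, order $k-1$, arity $r-1$ and payoff
\[
W_x(\omega_2,\ldots,\omega_r;s'):=W(x,\pos(\omega_2),\ldots,\pos(\omega_r);s),\qquad
s_e=\begin{cases}s'_{e\setminus\{1\}}&\text{if }1\in e,\\ f(\omega_e)&\text{otherwise.}\end{cases}
\]
Let $V_x(g)$ be the value of a labelling $g$ for this problem and let $\phi(x)=\sup_gV_x(g)$. Define
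\[
\Gamma(S):=\sup_{\text{backgrounds for }S}(\D_n\phi-\D\phi),\qquad G:=\max\{0,\E\,\Gamma(S)\}.
\]

We now replace the sample in $T\geq2$ rounds. Relabelling a small batch at a time by best responses goes back, for $k=1$, to \cite{ggr}; see also \cite{ms}. After round $\tau$ we have a space $\Omega_\tau=\X\times[n]\times[T]\times U_\tau$ and a symmetric function $f_\tau:\Omega_\tau^k\to[q]$. The space carries the product of $\D$ and uniform distributions. An element $(x,i,t,u)$ is then at position $x$ if $t\leq\tau$, and at position $x_i$ otherwise. Let $v_\tau$ be the expected payoff of $r$ independent elements with these positions and with labels given by $f_\tau$.

Initially $U_0$ is a singleton. Let $s$ attain $\hat V_n$. The function $f_0$ assigns the label $s_{\{i_1,\ldots,i_k\}}$ to elements with distinct indices $i_1,\ldots,i_k$, and the label $1$ if an index repeats. Among $r$ random indices there is a repetition with probability at most $r^2/n$, so $v_0\geq\hat V_n-r^2/n$. At the other end, $f_T$ is a labelling of $\X$ with marks in $[n]\times[T]\times U_T$, and $v_T=V(f_T)$.

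In round $\tau$ we call an element \emph{moving} if $t=\tau$. The space $\Omega_{\tau-1}$ conditioned on $t\neq\tau$, with its current positions and the function $f_{\tau-1}$, is a background. For each $x\in\X$ choose a labelling $g_x$ for the insertion problem $W_x$, and let
\[
\eta_\tau:=\E_{x\sim\D}\left[\phi(x)-V_x(g_x)\right].
\]
By taking a product we may assume that all the $g_x$ use the same set $U'$ of marks. Put $U_\tau=U_{\tau-1}\times U'$ and define $f_\tau$ on a $k$-tuple as follows. If no element is moving, use $f_{\tau-1}$. If exactly one is moving and its first coordinate is $x$, apply $g_x$ to the other $k-1$ elements. Otherwise use the label $1$.

To compare $v_\tau$ with $v_{\tau-1}$, draw $r$ independent elements. If none is moving, the payoff does not change. Two or more are moving with probability at most $r^2/(2T^2)$. Exactly one is moving with probability $p=\frac rT(1-\frac1T)^{r-1}$, and then the others are independent draws from the background. Let the moving element be $\omega=(x,i,\tau,u)$. Before the round it was at $x_i$, and $f_{\tau-1}(\omega,\cdot)$ was a labelling for $W_{x_i}$. The conditional expected payoff was therefore at most $\D_n\phi$. After the round it is $\D\phi-\eta_\tau$. Hence
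\[
v_\tau\geq v_{\tau-1}-p\br{\Gamma(S)+\eta_\tau}-\frac{r^2}{2T^2}.
\]
Summing over the rounds, taking expectations and using $pT\leq r$ gives the first claim below. The second follows by choosing nearly optimal $g_x$ and letting $T\to\infty$.

\begin{thm}\label{thm:transfer}
If $\E\,\eta_\tau\leq\eta$ in every round, then
\[
\E\,V(f_T)\geq\E\hat V_n-\frac{r^2}n-r(G+\eta)-\frac{r^2}{2T}.
\]
In particular, $\E\hat V_n-V^\ast\leq r^2/n+rG$.
\end{thm}

\subsection{Step 2}
It remains to bound $G$. We begin with $k=1$. The resulting rate is that of \cite{bk,bw}, and we include a proof because we need its dependence on $r$. We use the following contraction inequality, in which all $\sigma$'s are independent Rademacher variables.

\begin{thm}[Maurer \cite{maurer}]\label{thm:maurer}
Let $\H$ be a set of functions $h:\X\to[0,1]^q$, let $x_1,\ldots,x_n\in\X$, and let $\chi:\R^q\to\R$ be $1$-Lipschitz for the Euclidean norm. Then
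\[
\E\sup_{h\in\H}\sum_{i}\sigma_i\chi(h(x_i))\leq\sqrt2\;\E\sup_{h\in\H}\sum_{i,c}\sigma_{ic}h_c(x_i).
\]
\end{thm}

\begin{lem}\label{lem:one}
If $k=1$, then $G\leq4\sqrt{rq\log(3q)/n}$.
\end{lem}
\begin{proof}
Let $\tilde S=(\tilde x_1,\ldots,\tilde x_n)$ be a ghost sample. Draw independent pairs $\xi_l=(x'_l,i_l)$ for $l=2,\ldots,r$, with $x_l'\sim\D$ and $i_l$ uniform. Consider any randomized rule that, given these pairs, selects points $y_l\in\{x'_l,x_{i_l},\tilde x_{i_l}\}$ and labels $c_l\in[q]$. The rule defines a function $h:\X\to[0,1]^q$ by
\[
h_c(x)=\E\,W(x,y_2,\ldots,y_r;c,c_2,\ldots,c_r).
\]
Let $\H$ be the set of these functions and let $\F=\{\max_ch_c:h\in\H\}$. The class $\F$ contains the function $\phi$ of every background for $S$. It depends on $S$ and $\tilde S$, but is unchanged when any $x_i$ is swapped with $\tilde x_i$. Thus Jensen's inequality, symmetrization and Theorem~\ref{thm:maurer} give
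\[
\E\,\Gamma(S)\leq\frac1n\E\sup_{\phi\in\F}\sum_i\sigma_i\br{\phi(x_i)-\phi(\tilde x_i)}\leq\frac{2\sqrt2}n\,\E\sup_{h\in\H}\sum_{i,c}\sigma_{ic}h_c(x_i).
\]
Move the supremum inside the expectation over the $\xi_l$. What remains is a maximum over at most $(3q)^{r-1}$ selections of a Rademacher sum with $nq$ coefficients in $[0,1]$. Its expectation is at most $\sqrt{2nqr\log(3q)}$.
\end{proof}

For $k\geq2$ the inserted point chooses an entire labelling instead of one of $q$ labels, and contraction is of no use. We chain over subsamples of the background instead.

\begin{lem}\label{lem:chain}
Let $k\geq1$, let $A\geq r^2$ and $J\geq0$ be integers, and let $a\geq2$. Put
\[
M_j=2^jA,\qquad \delta_j=2^{-j/a},\qquad d_j=3M_j^k\log q.
\]
If $\Delta_{k-1}(M_j)\leq\delta_j$ for $0\leq j\leq J$, then
\[
G\leq\delta_J+9\sum_{j=0}^J\delta_j\sqrt{\frac{d_j}n}.
\]
\end{lem}
\begin{proof}
Fix $S$ and a background, and draw $\omega_1,\ldots,\omega_{M_J}$ independently from $\mu$. Let $\Phi_j(x)$ be the empirical optimum of $W_x$ on the first $M_j$ of them. By the hypothesis and \eqref{eq:var}, every $x\in\X$ satisfies
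\begin{equation}\label{eq:bias}
0\leq\E_\omega\Phi_j(x)-\phi(x)\leq\delta_j,\qquad\operatorname{Var}_\omega\Phi_j(x)\leq\frac{r^2}{4M_j}\leq\frac{\delta_j^2}4.
\end{equation}
This includes the training points, since $S$ is fixed. Put $h_0=\Phi_0$ and $h_j=\Phi_j-\Phi_{j-1}$. We have $|h_0|\leq1$, and for $j\geq1$ the $L_2$ norm of $h_j(x)$ is at most $\sqrt{5/4}\,(\delta_j+\delta_{j-1})\leq3\delta_j$. Thus
\begin{equation}\label{eq:second}
\E_\omega h_j(x)^2\leq9\delta_j^2\qquad\text{for all $x$ and $j$.}
\end{equation}

Let $\xi_l=\xi(\omega_l)=(x'_l,i_l)$. The function $h_j$ is determined by the positions of $\omega_1,\ldots,\omega_{M_j}$ and the labels of their $k$-subsets. Given the $\xi_l$, there are at most two possibilities for each position. Ranging over all these possibilities and all labels, we get a class $\H_j$ that contains $h_j$ and satisfies $\log|\H_j|\leq M_j\log2+M_j^k\log q$. This class depends only on the $\xi_l$ and on the training points with indices in $I=\{i_1,\ldots,i_{M_j}\}$. For $\lambda_j>0$ let
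\[
Z_j=\max_{h\in\H_j}\left\{\D_nh-\D h-\lambda_j\br{\D_nh^2+\D h^2}\right\}.
\]
By \eqref{eq:bias} and \eqref{eq:second},
\begin{equation}\label{eq:chain}
\D_n\phi-\D\phi\leq\delta_J+\sum_{j=0}^J\E_\omega\left[\D_nh_j-\D h_j\right]\leq\delta_J+\sum_{j=0}^J\br{\E_\xi Z_j+18\lambda_j\delta_j^2}.
\end{equation}
The law of the $\xi_l$ depends neither on the background nor on $S$. So the right hand side bounds $\Gamma(S)$, and in its expectation the $\xi_l$ are independent of $S$.

We bound $\E Z_j$ by a self-normalized estimate of the kind used in \cite{delyon}. Write $\lambda=\lambda_j$, and condition on the $\xi_l$ and on $(x_i)_{i\in I}$. This fixes $\H_j$. For $h\in\H_j$ let
\[
Y_i=h(x_i)-\D h-\lambda\br{h(x_i)^2+\D h^2}.
\]
For $i\in I$ we have $Y_i\leq1/(2\lambda)$, because $\pm u-\lambda u^2\leq1/(4\lambda)$. The other $Y_i$ are independent. Every real $u$ satisfies $e^{u-u^2}\leq1+u+u^2$, since $e^u\leq1+u+u^2$ for $u\leq1$ and $e^{u-u^2}\leq1$ for $u>1$. Hence, for $i\notin I$,
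\[
\E e^{\lambda Y_i}\leq\br{1+\lambda\D h+\lambda^2\D h^2}e^{-\lambda\D h-\lambda^2\D h^2}\leq1.
\]
Therefore $\E e^{\lambda nZ_j}\leq|\H_j|e^{M_j/2}\leq e^{d_j}$, and Jensen's inequality gives $\E Z_j\leq d_j/(\lambda_jn)$. Substituting this into \eqref{eq:chain} with $\lambda_j=\sqrt{d_j/n}/(3\delta_j)$ proves the lemma.
\end{proof}

We can now run the induction. Let $a_k=2\cdot k!$ and
\[
A_1=\left\lceil25r^3q\log(3q)\right\rceil,\qquad A_k=\left\lceil3(33r)^{a_k}(2A_{k-1})^k\log q\right\rceil.
\]
We claim that every problem of order $k\geq1$ satisfies
\begin{equation}\label{eq:ind}
r^2/n+rG\leq(A_k/n)^{1/a_k}\qquad\text{for }n\geq A_k.
\end{equation}
By Theorem~\ref{thm:transfer} this gives $\Delta_k(n)\leq(A_k/n)^{1/a_k}$, a bound that is trivial for $n<A_k$.

For $k=1$ the claim follows from Lemma~\ref{lem:one}. For $k\geq2$ apply Lemma~\ref{lem:chain} with $A=A_{k-1}$, $a=a_{k-1}$ and the largest $J$ for which $d_J\leq n$. Consecutive terms of the sum grow by the factor $2^{k/2-1/a}\geq\sqrt2$, and the last one is at most $\delta_J$. So $G\leq32\delta_J$. We also have $r^2/n\leq A/M_J\leq\delta_J$. Since $d_{J+1}>n$, we get
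\begin{equation}\label{eq:step}
r^2/n+rG\leq33r\delta_J\leq33r\br{\frac{3(2A)^k\log q}n}^{1/(ka)},
\end{equation}
which proves \eqref{eq:ind}.

For pairs we can also make the dependence on $q$ logarithmic. By \eqref{eq:zero}, Lemma~\ref{lem:chain} applies to problems of order $1$ and samples of size $M$, with $A=\lceil2r^2\log q\rceil$, $a=2$ and $J=\lceil\log_2M\rceil$. It yields $\Delta_1(M)\leq Cr^2\log q\log M/\sqrt M$. The derivation of \eqref{eq:step} only uses sizes $M_j\leq n$. For $k=2$ we may therefore take $A=\lceil(Cr^2\log q\log n)^2\rceil$ there; if no $J$ exists, the resulting bound exceeds $1$. Together with McDiarmid's inequality, this establishes our main guarantee.

\begin{thm}\label{thm:main}
For every $k\geq1$ and $n\geq r$ we have $\Delta_k(n)\leq(A_k/n)^{1/(2\cdot k!)}$, where $A_k\leq\poly(r,q)$ for fixed $k$. For labels on pairs,
\[
\Delta_2(n)\leq\frac C{n^{1/4}}\min\left\{r^{5/2}q^{1/2}\log^{3/4}q,\ \ r^3\log^{5/4}q\,\log n\right\}.
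\]
Moreover, with probability at least $1-\delta$,
\[
|\hat V_n-V^\ast|\leq\Delta_k(n)+r\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{thm}

The second term of the minimum covers real-valued similarities. Suppose the labels lie in $[-1,1]$ and the payoff is $K$-Lipschitz in them for the maximum norm. Rounding to $q=n$ levels changes both optima by $O(K/n)$, so the overfitting is $O(r^3n^{-1/4}\log^{9/4}n+K/n)$.

\section{Learning a Labelling of the Entire Domain}
We now consider a learner that can evaluate $W$, sees $\D$ only through samples, and must output a labelling. The construction of Step 1 uses $\D$ only to choose the labellings $g_x$, and these can be learned recursively.

\begin{thm}\label{thm:learn}
For every fixed $k\geq2$ there is a learner that, given $\epsilon\in(0,1)$, draws $\poly(r,q)\cdot\epsilon^{-2\cdot k!}$ points and outputs a labelling $\hat f$ with $\E\,V(\hat f)\geq V^\ast-\epsilon$. For labels on pairs it draws $\poly(r,q)/\epsilon^4$ points.
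\end{thm}
\begin{proof}
We construct a learner for each order $k\geq0$ and denote its sample size by $m_k(\epsilon)$. For $k=0$ it outputs the empirically best label, and \eqref{eq:zero} gives $m_0(\epsilon)=O(r^2\epsilon^{-2}\log q)$.

For $k\geq1$ it draws $n=\lceil A_k(3/\epsilon)^{a_k}\rceil$ points and runs the construction of Step 1 with $T=\lceil2r^2/\epsilon\rceil$. Put $\eta=\epsilon/(3r)$. In each round it draws $m_{k-1}(\eta)$ fresh points from $\D$ and generates their remaining coordinates itself. This gives an independent sample from the current background. It defines $g_x$ as the output of the learner of order $k-1$ for the payoff $W_x$ on this sample. The same sample serves every $x$, and $\E\,\eta_\tau\leq\eta$ by linearity of expectation.

Theorem~\ref{thm:transfer}, \eqref{eq:ind} and $\E\hat V_n\geq V^\ast$ show that $\E\,V(f_T)\geq V^\ast-\epsilon$. The sample size satisfies
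\[
m_k(\epsilon)\leq\lceil A_k(3/\epsilon)^{a_k}\rceil+\lceil2r^2/\epsilon\rceil\, m_{k-1}\br{\epsilon/(3r)}.
\]
Up to factors polynomial in $r$ and $q$, this is $\epsilon^{-3}$ for $k=1$, $\epsilon^{-4}$ for $k=2$, and $\epsilon^{-a_k}$ for larger $k$.
\end{proof}

\section{A Matching Lower Bound for Pairs}
The exponent $4$ arose because an insertion problem can be approximated from $\epsilon^{-2}$ points, which carry $\epsilon^{-4}$ labels. We now show that a payoff can make use of that many bits.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $n\geq3$, there are a domain and a payoff with $k=2$, $r=3$ and $q=2$ for which the following hold.
\begin{enumerate}
\item For some distribution, $\E\hat V_n-V^\ast\geq cn^{-1/4}$.
\item For every learner that draws $n$ points, there is a distribution with $V^\ast-\E\,V(\hat f)\geq cn^{-1/4}$.
\end{enumerate}
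\end{thm}

The labels will store an $L\times L$ table whose rows are codewords, where $L$ is of order $\sqrt n$. Some of the points will be questions, each demanding that one entry of the table have a given sign. Opposite demands cannot both be met without a loss of order $L^{-1/2}$. However, a sample of size much smaller than $L^2$ asks about few entries, and rarely asks about one twice.

\subsection{A code with robust certificates}
We place expander checks \cite{ss} on nested blocks. The nesting is taken from the relaxed locally correctable codes of \cite{kumar-mon,cy}. The following expansion property is standard.

\begin{lem}\label{lem:groups}
If $g$ divides $m$, there are eight partitions of $[m]$ into groups of size $g$ such that every set of size $t\leq m/(2^{11}g^2)$ meets at least $t/2$ of the groups in exactly one element.
\end{lem}
\begin{proof}
Choose the partitions independently and uniformly. In one partition, place the elements of a fixed $t$-set in turn. Each lands in an already occupied group with conditional probability at most $tg/m$. This happens at least $t/4$ times with probability at most $2^t(tg/m)^{t/4}$. Otherwise at least $t/2$ elements are alone in their groups. The probability that all eight partitions fail for some set is thus at most
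\[
\sum_{1\leq t\leq m/(2^{11}g^2)}\br{\frac{em}t}^t2^{8t}\br{\frac{tg}m}^{2t}\leq\sum_{t\geq1}\br{\frac e8}^t<1.\qedhere
\]
\end{proof}

Let $L$ be a power of $16$. In this section, let $J=\frac34\log_2L$ and $L_j=L/2^j$ for $0\leq j\leq J$, so that $L_J=L^{1/4}$. Let $g_j$ be the least power of two that is at least $g(j+1)^2$. Here $g$ is an absolute constant so large that $\sum_{j\geq0}8\log_2(g_j+1)/g_j\leq1/2$. Put
\[
t_j=\frac{L_j}{2^{11}g_j^2},\qquad \tau_j=\frac{t_{j+1}}4\quad(j<J),\qquad\tau_J=1.
\]
The $t_j$ decrease, and $t_0=c_0L$ for an absolute constant $c_0\in(0,1)$. We take $L$ large enough that $t_J\geq4$. Then $g_j$ divides $L_j$, and $\tau_j\leq t_j/4$, for every $j\leq J$.

For each level $j$, split $[L]$ into consecutive \emph{blocks} of length $L_j$. Equip each block with the groups of size $g_j$ from Lemma~\ref{lem:groups}. For a word in $\{\pm1\}^L$, record its sum over every group at every level. There are at most $\prod_j(g_j+1)^{8L/g_j}\leq2^{L/2}$ possible records. So some record $(c_Q)$, indexed by the groups $Q$, is shared by a set $\C$ of at least $2^{L/2}$ words. Since $\sum_{i\leq L/10}\binom Li<2^{L/2}$, Sauer's lemma shows that $\C$ shatters a set $\Lambda\subseteq[L]$ with $|\Lambda|\geq L/10$.

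Fix $a\in\Lambda$ and $b\in\{\pm1\}$, and let $[L]=B_0\supset\cdots\supset B_J$ be the blocks that contain $a$. A \emph{certificate} is a tuple $z=(z^0,\ldots,z^J)$ with $z^j\in\{\pm1\}^{L_j}$. We identify the coordinates of $z^j$ with $B_j$, in order. The cost of $z$ at level $j$ is
\[
P_j^{a,b}(z)=\sum_{\text{groups }Q\text{ of }B_j}\Big(\sum_{p\in Q}z^j_p-c_Q\Big)^2+\ind{j\geq1}\sum_{p\in B_j}(z^j_p-z^{j-1}_p)^2+\ind{j=J}(z^J_a-b)^2.
\]
We call $z$ \emph{valid} for $(a,b)$ if $P^{a,b}_j(z)<\tau_j$ for all $j$. If $w\in\C$ and $w_a=b$, then the restrictions of $w$ to the blocks form a certificate with all costs zero. Such a $w$ exists because $a\in\Lambda$.

\begin{lem}\label{lem:sound}
If $z$ is valid for $(a,1)$ and $\bar z$ is valid for $(a,-1)$, then $z^0$ and $\bar z^0$ differ in more than $c_0L$ coordinates.
\end{lem}
\begin{proof}
Let $D_j$ be the Hamming distance between $z^j$ and $\bar z^j$, and let $\Sigma_j=P_j^{a,1}(z)+P_j^{a,-1}(\bar z)<2\tau_j$. Suppose that $D_j\leq t_j$. Then the sums of $z^j$ and $\bar z^j$ differ by exactly $2$ on at least $D_j/2$ groups. Each such group contributes at least $2$ to $\Sigma_j$, so $D_j\leq\Sigma_j$. If $j<J$, it follows that
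\[
D_{j+1}\leq D_j+\Sigma_{j+1}\leq2\tau_j+2\tau_{j+1}\leq t_{j+1}.
\]
Thus $D_0\leq t_0$ would imply $D_J\leq\Sigma_J$. The costs are integers and $\tau_J=1$, so $\Sigma_J=0$. This forces $z^J_a=1$ and $\bar z^J_a=-1$, contradicting $D_J=0$.
\end{proof}

\subsection{The payoff}
We express the costs through random signed sums. Let $y_1,y_2,\ldots$ be independent, each equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. Let $\psi(m)=\E|y_1+\cdots+y_m|\leq\sqrt m$. We have
\[
\psi(m+1)-\psi(m)=\tfrac12\Pr[y_1+\cdots+y_m=0]=\tfrac12\tbinom{2m}m4^{-m}\geq\frac1{4\sqrt{m+1}},
\]
and therefore
\begin{equation}\label{eq:psi}
\psi(m)-\psi(m-d)\geq\frac d{4\sqrt m}\qquad(1\leq d\leq m).
\end{equation}

Fix $a,b,j$ and write $P_j=P^{a,b}_j$. On sign vectors, $-P_j$ is a constant plus a list of terms $\pm z_uz_v$ and $\pm z_u$, with repetitions allowed. At most $2L_j$ variables occur, each in at most $32g_j+4\leq36g_j$ terms. So there are at most $72g_jL_j$ terms. Associate with the $e$-th term the affine form $\ell_e(z)=(z_u\pm z_v)/2$ or $(z_u\pm1)/2$. This form takes values in $\{0,\pm1\}$, and the term equals $2\ell_e(z)^2-1$. Hence the number of nonzero forms is $m_j-P_j(z)/2$, where $m_j\leq72g_jL_j$ is their number at a certificate of cost zero. Define
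\[
\lambda_j=\frac{68\sqrt{g_jL_j}}{\tau_j\sqrt L}.
\]
By \eqref{eq:psi},
\begin{equation}\label{eq:penalty}
\lambda_j\Big(\E_y\Big|\sum_ey_e\ell_e(z)\Big|-\psi(m_j)\Big)\leq-\frac{P_j(z)}{\tau_j\sqrt L},
\end{equation}
and both sides vanish if $P_j(z)=0$. Write $\sum_ey_e\ell_e(z)=\alpha_0+\sum_v\alpha_vz_v$, where the coefficients depend on $a,b,j$ and $y$. We have $|\alpha_0|\leq72g_jL_j$ and $|\alpha_v|\leq18g_j$, and $\alpha_v=0$ unless $z_v$ is a coordinate of $z^j$ or $z^{j-1}$.

Let $(\pi_j)_{0\leq j\leq J}$ be the probability distribution proportional to $(j+1)^{-2}$. The domain has three types of points, and in all our distributions each type has probability $1/3$.
\begin{itemize}
\item A \emph{question} is a triple $\kappa=(i,a,b)\in[L]\times\Lambda\times\{\pm1\}$. The pair $(i,a)$ is uniform. Our distributions differ only in the law of $b$ given $(i,a)$.
\item A \emph{cell} is a pair $v=(j,p)$ with $p\in[L_j]$, and names a coordinate of a certificate. Among cells it has probability $\pi(v)=\pi_j/L_j$.
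\item A \emph{probe} is a pair $\nu=(j,y)$. The level $j$ has probability $\pi_j$, and $y$ is an independent vector of $72g_JL$ variables distributed as above.
\end{itemize}
The labels are $\pm1$. Call a triple of points \emph{mixed} if it consists of a question $\kappa=(i,a,b)$, a cell $v$ and a probe $\nu=(j,y)$. For a mixed triple define
\begin{equation}\label{eq:F}
F=\frac{\ind{v\text{ has level }0}}{\pi_0}\,y_i\,s_{\kappa v}s_{v\nu}+\frac{\lambda_j}{\pi_j}\br{s_{\kappa\nu}\Big(\alpha_0+\frac{\alpha_vs_{\kappa v}}{\pi(v)}\Big)-\psi(m_j)}.
\end{equation}
The first term has absolute value at most $2$. Whenever $\alpha_v\neq0$ we have $\pi(v)\geq\pi_j/(2L_j)$, so the second term has absolute value at most
\[
\frac{180\lambda_jg_jL_j}{\pi_j^2}\leq\poly(j+1)\frac{L_j^{3/2}}{\tau_j\sqrt L}.
\]
This is at most $\poly(j+1)2^{-j/2}$ for $j<J$, and at most $\poly(J+1)2^{-J/6}$ for $j=J$. Hence $|F|\leq F_{\max}$ for an absolute constant $F_{\max}$.

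We set $W=\frac12+F/(2F_{\max})$ on mixed triples and $W=\frac12$ on all others. A random triple is mixed with probability $2/9$. If $F(f)$ denotes the expectation of $F$ on a mixed triple under the labelling $f$, then
\begin{equation}\label{eq:VF}
V(f)=\frac12+\frac{F(f)}{9F_{\max}}.
\end{equation}

\subsection{Bounding the value}
Put $F^\ast=\psi(L)/L\leq L^{-1/2}$ and $\gamma=c_0/(4\sqrt L)$.

\begin{lem}\label{lem:value}
Suppose that $b$ is uniform for a fraction $\rho$ of the pairs $(i,a)$, and deterministic for the others. Then every labelling satisfies $F(f)\leq F^\ast-\rho\gamma$.
\end{lem}
\begin{proof}
The points of a mixed triple are distinct. Fixing an independent random mark for each element of the domain therefore preserves $F(f)$ in expectation, and we may assume that $f$ uses no marks. Each question $\kappa$ then has a certificate $z(\kappa)=(f(\kappa,v))_v$.

Condition on $\kappa=(i,a,b)$. Averaging over the cell turns $\alpha_0+\alpha_vs_{\kappa v}/\pi(v)$ into $\sum_ey_e\ell_e(z(\kappa))$. By \eqref{eq:penalty}, the second term of \eqref{eq:F} has expectation at most $0$, and at most $-L^{-1/2}$ if $z(\kappa)$ is not valid for $(a,b)$. The first term has expectation
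\begin{equation}\label{eq:first}
\frac1L\sum_{p=1}^Lz^0_p(\kappa)\beta_{ip},\qquad\text{where }\beta_{ip}=\E_\nu\left[y_if((0,p),\nu)\right].
\end{equation}

Now fix $a$, and let $\zeta_{ip}\in\{0,\pm1\}$ be the expectation of $z^0_p(i,a,b)$ over $b$. Let $N_p$ be the number of $i$ with $\zeta_{ip}=0$. Then $\sum_i\zeta_{ip}\beta_{ip}\leq\E|\sum_i\zeta_{ip}y_i|=\psi(L-N_p)$. By \eqref{eq:psi}, the average of \eqref{eq:first} over $i$ and $b$ is at most
\[
\frac1{L^2}\sum_p\psi(L-N_p)\leq F^\ast-\frac1{4L^{5/2}}\sum_pN_p.
\]
Consider an $i$ for which $b$ is uniform. If both of its certificates are valid, then by Lemma~\ref{lem:sound} it contributes at least $c_0L$ to $\sum_pN_p$, which lowers this bound by at least $\gamma/L$. Otherwise it lowers the average of the second term by at least $1/(2L^{3/2})\geq\gamma/L$. Summing over these $i$ and averaging over $a$ proves the lemma.
\end{proof}

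\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the least admissible $L$ with $n\leq c_0L^2/160$. Then $L=O(\sqrt n)$ and $\gamma=\Omega(n^{-1/4})$. By \eqref{eq:VF}, it is enough in each part to exhibit a gap of $\gamma/2$ in $F$.

For $\theta\in\{\pm1\}^{[L]\times\Lambda}$ we define a labelling $f_\theta$. Choose words $w_1,\ldots,w_L\in\C$ with $w_{ia}=\theta_{ia}$ for all $a\in\Lambda$. Give the question $(i,a,\theta_{ia})$ the certificate obtained from $w_i$, and give the question $(i,a,-\theta_{ia})$ any certificate of cost zero. With the convention $\sign(0)=1$, put
\[
f_\theta(\kappa,\nu)=\sign\sum_ey_e\ell_e(z(\kappa)),\qquad f_\theta((0,p),\nu)=\sign\sum_{i=1}^Ly_iw_{ip}.
\]
The remaining labels do not affect the payoff. Given any question, the second term of \eqref{eq:F} has expectation zero. For each $p$, the numbers $w_{ip}\beta_{ip}$ are equal by symmetry and sum to $\psi(L)$, so $\beta_{ip}=w_{ip}F^\ast$. By \eqref{eq:first}, the expectation of $F$ given the question $(i,a,b)$ is $F^\ast$ if $b=\theta_{ia}$, and is at least $-F^\ast$ otherwise.

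For the first part, let $b$ be uniform for every $(i,a)$. By Lemma~\ref{lem:value}, all labellings have $F(f)\leq F^\ast-\gamma$. Given the sample, let $\theta_{ia}$ be the sign in the first sampled question about $(i,a)$, or $1$ if there is none. Label the sample by $f_\theta$. Given the types of the points, $\theta$ is independent of the sampled cells and probes. A sampled question disagrees with $\theta$ with probability at most $n/(L|\Lambda|)\leq10n/L^2$. So the expectation of $F$ on a mixed triple of the sample is at least $F^\ast-20nF^\ast/L^2\geq F^\ast-\gamma/2$.

For the second part, draw $\theta$ uniformly and let $\D_\theta$ be the distribution with $b=\theta_{ia}$. Under $\D_\theta$ we have $F(f_\theta)=F^\ast$. Condition on the sample and on the learner's randomness. At least half of the pairs $(i,a)$ are unseen, and their signs $\theta_{ia}$ are still uniform. Since $F(\hat f)$ is linear in the law of the question, Lemma~\ref{lem:value} bounds its conditional expectation by $F^\ast-\gamma/2$. Hence some $\theta$ has $\E F(\hat f)\leq F^\ast-\gamma/2$.
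\end{proof}

\section{Estimating the Error of a Class of Graphs}
Consider colourings of the $k$-subsets of $[N]$, for a fixed $k\geq2$. Graphs are the case of $k=2$ and two colours. The distance between two colourings is the fraction of $k$-subsets on which they differ. A class is \emph{$\epsilon$-testable from $r$ vertices} if some algorithm, shown a colouring on a uniformly random set of $r$ vertices, accepts with probability at least $2/3$ when the colouring is in the class, and with probability at most $1/3$ when it is $\epsilon$-far from the class. Every tester for a graph property can be put in this form with $r$ linear in its query complexity \cite{gt}. We may assume that $r>k$ and $\epsilon\leq1/2$.

\begin{thm}\label{thm:testing}
\begin{enumerate}
\item Let ${\cal Q}$ be a class of $q$-colourings that is $\epsilon$-testable from $r$ vertices, and let $\chi:[q]\to\{0,1\}$ be onto. Then ${\cal P}=\{\chi\circ H:H\in{\cal Q}\}$ is $\epsilon$-testable from $\poly(r,q)$ vertices. For graphs, $O(r^{10}q^2\log^3q)$ vertices suffice.
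\item Let ${\cal P}$ be a nonempty class of $k$-uniform hypergraphs that is $\epsilon$-testable from $r$ vertices. Then the distance to ${\cal P}$ can be estimated within $2\epsilon$, with probability at least $2/3$, from $\poly(r,1/\epsilon)$ vertices. For graphs, $O(r^{10}\epsilon^{-4}\log^{10}(1/\epsilon))$ vertices suffice.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\D$ be uniform on $\X=[N]$, and let $W$ be a payoff of arity $r$ that vanishes when a vertex repeats. Let $\mathrm{OPT}$ be the largest average payoff over $r$-subsets of $[N]$ that a colouring can achieve. Every colouring is a labelling. Conversely, fixing an independent mark for each vertex turns a labelling into a random colouring with the same expected payoff on distinct vertices. So $\mathrm{OPT}-r^2/N\leq V^\ast\leq\mathrm{OPT}$. By Theorem~\ref{thm:main}, $\lceil A_k(3/\eta)^{a_k}\rceil$ vertices suffice to estimate $\mathrm{OPT}$ within $\eta$ with probability at least $2/3$. (If $N<3r^2/\eta$, we read the whole input.) Let $H_0$ be the input hypergraph.

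For the first part, read a label $c$ on a set $e$ as the colour $c$ if $\chi(c)=H_0(e)$, and otherwise as a fixed colour in $\chi^{-1}(H_0(e))$. Let $W$ be the acceptance probability of the tester for ${\cal Q}$. Evaluating $W$ requires $H_0$ only on the given vertices. If $H_0\in{\cal P}$, then $\mathrm{OPT}\geq2/3$. If $H_0$ is $\epsilon$-far from ${\cal P}$, then every $H$ with $\chi\circ H=H_0$ is $\epsilon$-far from ${\cal Q}$, and so $\mathrm{OPT}\leq1/3$. Take $\eta=1/7$.

For the second part, reduce the error probability of the tester to $\epsilon$ by a majority vote. The independent runs can be simulated inside one random set of $R=O(r\log(1/\epsilon))$ vertices. Let $\operatorname{rej}(H)$ be the resulting rejection probability and let $d=\dist(H_0,{\cal P})$. Then
\[
d-\epsilon\leq\min_H\left\{\dist(H_0,H)+\operatorname{rej}(H)\right\}\leq d+\epsilon.
\]
The upper bound follows by taking a closest member of ${\cal P}$. For the lower bound, either $H$ is $\epsilon$-far from ${\cal P}$ and $\operatorname{rej}(H)\geq1-\epsilon$, or else $\dist(H_0,H)\geq d-\epsilon$. The quantity $1-\frac12(\dist(H_0,H)+\operatorname{rej}(H))$ is the average of a payoff of arity $R$ with two labels. Estimate its optimum with $\eta=\epsilon/2$.
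\end{proof}

\section{Discussion on the Scope of the Guarantees}
Our guarantees need no capacity assumption, but they do rely on access to the payoff. To label a new pair, the learner of Theorem~\ref{thm:learn} evaluates $W$ on tuples formed from that pair and the training points. This is natural when the objective is computed from the points themselves or from a comparison oracle. If the payoff depends on annotations that are hidden at test time, Theorem~\ref{thm:main} still estimates the best value attainable with those annotations, but prediction requires further assumptions such as those of \cite{clv,cm}. We also make no claim of computational efficiency, since the empirical problem is solved exactly.

For pairs, the dependence on $\epsilon$ is settled up to constants for learning and for the empirical optimum. Theorem~\ref{thm:lower} does not rule out that some other estimator of the number $V^\ast$ converges faster. Nor do we claim that the powers of $r$ are optimal.

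For $k\geq3$ our bounds are polynomial, but we do not know the right exponent of $1/\epsilon$. For the empirical optimum it is $2$ when the labels are on points and $4$ when they are on pairs, and Theorem~\ref{thm:main} bounds it by $2\cdot k!$ in general. It remains open whether it can be bounded linearly in $k$.

\end{document}
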